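# A Short Utility Proof for Private Aggregation of Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghazi, Kamal, Kumar, Manurangsi, and Zhang (PoPETs 2022) gave a differentially private algorithm for averaging trajectories and bounded its error in the Fréchet distance. We give a short, elementary proof of that bound for the same algorithm. The proof has explicit constants and needs weaker hypotheses. In particular, the users need not be synchronized.

**Keywords:** trajectories, Fréchet distance, differential privacy

## 1 Introduction

The location traces of people who travel the same route can be combined into an estimate of that route. Such traces are sensitive, so one would like the estimate to satisfy differential privacy (DP). A direct application of the Gaussian mechanism adds noise on the scale of the whole map, which can obscure the route entirely.

Ghazi, Kamal, Kumar, Manurangsi, and Zhang [6] avoid this by carrying a small circle along the route. At each step, their algorithm clips the users' points to the circle, takes a noisy average, and recenters the circle there. Their main theorem [6, Theorem 18] bounds the resulting error in terms of the length of a single step. In this work, we simplify its proof.

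### 1.1 Our Contributions

We prove that theorem in a stronger form (Theorem 6). The simplification has three parts.

- **One geometric fact.** The convex hull of each short arc of the route has small diameter and contains the samples taken on the arc, their averages, and the segments between averages. This replaces the three-case Fréchet calculation of [6, Lemma 15] and the distance estimates of [6, Observation 14 and Lemma 17].
- **No packing argument.** Any occupied grid cell is a good starting point. Moreover, the test that fixes the radius already supplies a heavily populated cell. The packing estimate of [6, Lemma 17] is therefore unnecessary.
- **An exact error formula.** When the noise is small, no projection in the algorithm moves its argument, including the projection applied after noise is added. The error at each step is then given by a one-line identity.

All three arguments are deterministic. Probability enters once, at the end, through three tail bounds and one random-shift estimate. We invoke no lemma of [6] and no accuracy theorem for a subroutine.

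The proof also removes the cross-user synchronization assumption, the factor $(r_{\rm up}/r_{\rm lo})^2$ in the required number of users, and the factor $1/\beta$ in the required inflation of the circle. Section 4.4 compares the two statements precisely.

### 1.2 Related Work

The closest work is [6], which contains the only earlier proof known to us. The algorithm and the model are due to its authors. We also retain three of their ideas: bounding the radius from below by the pigeonhole principle, bounding it from above by the random shift, and showing inductively that the input points stay inside the circle.

The other ingredients have precedents as well. Nissim, Stemmer, and Vadhan [9] locate a cluster with randomly shifted boxes, and enlarge an occupied interval to cover a set of small diameter. Levy et al. [8] analyze a clipped private mean by comparing it, with high probability, to an unclipped noisy mean. Matching short arcs to segments is standard in curve simplification; see, e.g., [4, Lemma 2.3]. Outside privacy, clipping around the previous aggregate appears in [7].

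### 1.3 Organization

Section 2 fixes notation, and Section 3 describes the algorithm. The proof is in Section 4, and Section 5 concludes. Appendix A verifies privacy, which the utility proof does not use.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Norms are Euclidean and logarithms are natural.

### 2.1 Differential Privacy

An algorithm $A$ is $(\epsilon,\delta)$-DP if $\Pr[A(X)\in U]\le e^\epsilon\Pr[A(X')\in U]+\delta$ for every event $U$ and all datasets $X,X'$ that differ by the addition or removal of one user.

The Laplace distribution $\mathrm{Lap}(b)$ on $\mathbb R$ and its discrete version $\mathrm{DLap}(b)$ on $\mathbb Z$ give $x$ weight proportional to $e^{-|x|/b}$. For $u\ge0$, direct integration or summation gives

$$
\Pr[|\mathrm{Lap}(b)|>u]=e^{-u/b},\qquad
\Pr[|\mathrm{DLap}(b)|>u]\le 2e^{-u/b},\qquad
\Pr[\|\mathcal N(0,a^2I_2)\|>u]=e^{-u^2/(2a^2)}. \tag{1}
$$

Let $\Phi$ be the standard normal distribution function. We write $\sigma(\epsilon,\delta)$ for the least $\sigma>0$ such that

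$$\Phi\left(-\epsilon\sigma+\tfrac1{2\sigma}\right)-e^\epsilon\,\Phi\left(-\epsilon\sigma-\tfrac1{2\sigma}\right)\le\delta.$$

### 2.2 Trajectories and Curves

A curve is a continuous map $[0,1]\to\mathbb R^2$. A trajectory is a finite sequence of points, identified with the polygonal curve through them. The Fréchet distance is

$$F(C,C')=\inf_{\alpha,\alpha'}\ \max_{t\in[0,1]}\|C(\alpha(t))-C'(\alpha'(t))\|,$$

where $\alpha,\alpha'$ range over non-decreasing surjections of $[0,1]$. It satisfies the triangle inequality. For trajectories with equally many points, traversing corresponding segments linearly gives

$$F(\mathbf p,\mathbf q)\le\max_j\|p_j-q_j\|. \tag{2}$$

## 3 Algorithm

The input consists of $n$ trajectories $(p^i_1,\dots,p^i_m)$ in $[-R,R]^2$, where $m\ge2$. The parameters are a search depth $k\ge1$, an inflation factor $\lambda>1$, and privacy parameters $\epsilon_a,\epsilon_b,\epsilon_c>0$ and $\delta_a,\delta_b\in(0,1)$. Put

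$$\sigma=\sigma(\epsilon_a,\delta_a),\qquad h=2+4\log(1/\delta_b)/\epsilon_b,$$

and let $S$ be the multiset of the $2n$ points $p^i_1,p^i_2$.

Below is GaussianLocalBoundingCircle [6, Figures 1 and 3] with its subroutines written out. Step 2 is AboveThreshold [5, Algorithm 1], and Step 3 is the partition selection of [6, Appendix B]. All random draws are independent.

1. **Count.** Let $\hat n=n+Z$, where $Z\sim\mathrm{DLap}(1/\epsilon_c)$.

2. **Radius.** Draw $s$ uniformly from $[-R,0]^2$. For $\ell\in[k+1]$, grid $\ell$ has a vertex at $s$ and half-open square cells of side $r_\ell=2^{\ell-k-1}R$. Let $f_\ell$ be the largest number of points of $S$ in one of its cells. Draw $\nu_0\sim\mathrm{Lap}(8/\epsilon_b)$ and $\nu_1,\dots,\nu_k\sim\mathrm{Lap}(16/\epsilon_b)$. A grid $\ell\le k$ *passes* if
$$f_\ell+\nu_\ell\ge1.2\hat n+\nu_0.$$
Select the first grid that passes, or grid $k+1$ if none does. Let $r$ be its side length and put $\rho=\lambda r$.

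3. **Center.** To the count of each occupied cell of the selected grid, add $\mathrm{Lap}(4/\epsilon_b)$ noise conditioned to lie in $[-h,h]$. Release the noisy counts that exceed $h$. Let $\hat p_0$ be the center of the cell with the largest released count.

4. **Aggregation.** Let $\Pi$ be the projection onto the closed disc of radius $\rho$ about the origin. Draw $g_1,\dots,g_m\sim\mathcal N(0,m\sigma^2I_2)$. Output $\hat{\mathbf p}=(\hat p_1,\dots,\hat p_m)$, where
$$\hat p_j=\hat p_{j-1}+\Pi\left(\frac{\sum_{i}\Pi(p^i_j-\hat p_{j-1})+\rho g_j}{\hat n}\right). \tag{3}$$

The output when $\hat n=0$ may be any fixed trajectory.

Line 18 of [6, Figure 1] maximizes over the occupied cells, so as printed it chooses an occupied cell even if no count is released. We adopt that convention. Privacy requires a data-independent action in this case, such as stopping, so we analyze this *stopping variant* too.

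## 4 Utility Analysis

### 4.1 Model and Assumptions

**Assumption 1.** *There are a curve $C$ and numbers $r_{\rm lo}>0$ and $r_{\rm up}\in[2^{-k}R,R]$ with the following properties.*

- *(Ordered Samples) Each user $i$ has times $0=t^i_0\le t^i_1\le\dots\le t^i_{m+1}=1$ such that $p^i_j=C(t^i_j)$ for all $j\in[m]$.*
- *(Lipschitzness) For $0\le j\le m$, the arc $C(J_j)$ has diameter at most $r_{\rm up}$, where $J_j=[\min_i t^i_j,\ \max_i t^i_{j+1}]$.*
- *(Initial Inverse-Lipschitzness) $\|p^i_1-p^i_2\|\ge r_{\rm lo}$ for all $i\in[n]$.*

This follows from [6, Assumption 12] with $\gamma\ge2^{-k}$. That assumption requires the synchronization $\max_i t^i_j<\min_i t^i_{j+1}$, whereas we only ask that no user move backward.

We first state a convenient consequence of the main theorem.

**Corollary 2.** *Let $\epsilon_a=\epsilon_b=\epsilon_c=\epsilon/3$ and $\delta_a=\delta_b=\delta/2$, where $\delta\le1/2$ and $\epsilon=O(\log(1/\delta))$. Suppose that Assumption 1 holds, that $\lambda\ge3r_{\rm up}/r_{\rm lo}$, and that*

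$$n\ge\kappa\left(\log(k/\delta)+\sqrt{m\log m\log(1/\delta)}\right)/\epsilon$$

*for a large enough constant $\kappa$. Then either variant satisfies $F(C,\hat{\mathbf p})\le(1+6\lambda)r_{\rm up}$ with probability at least $3/4$.*

For constant $\lambda$, this is [6, Corollary 13]. The restriction on $\epsilon$ is implicit there, in the estimate $\sigma=O(\sqrt{\log(1/\delta)}/\epsilon)$.

#### 4.1.1 Proof Overview

We cover the route by convex sets of diameter at most $r_{\rm up}$, called windows. When the noise is small, the circle has radius $\rho\ge2r_{\rm up}$ and starts within $\rho/4$ of a window containing the first points. This leaves room for both the points and the noise, so nothing is clipped. The new center lands within $\rho/4$ of the true average. That average shares a window with the next points, and the argument repeats.

#### 4.1.2 Additional Notation and Conventions

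Throughout this section, Assumption 1 holds and $\lambda\ge3r_{\rm up}/r_{\rm lo}$. For the stopping variant, we also assume $n>4h$.

Let $\tilde p_j=\frac1n\sum_ip^i_j$ and $\tilde{\mathbf p}=(\tilde p_1,\dots,\tilde p_m)$. For $0\le j\le m$, the *window* $K_j$ is the convex hull of $C(J_j)$. Taking a convex hull preserves diameter, and $t^i_j\in J_{j-1}\cap J_j$. Hence

$$\operatorname{diam}K_j\le r_{\rm up}\quad(0\le j\le m),\qquad p^1_j,\dots,p^n_j,\tilde p_j\in K_{j-1}\cap K_j\quad(j\in[m]). \tag{4}$$

In particular, $S\subseteq K_1$. It follows that $r_{\rm lo}\le r_{\rm up}$ and $\lambda\ge3$.

**Observation 3.** $F(C,\tilde{\mathbf p})\le r_{\rm up}$.

*Proof of Observation 3.* Put $\tilde p_0=\tilde p_1$ and $\tilde p_{m+1}=\tilde p_m$. For $j=0,\dots,m$ in turn, traverse $C$ over $[t^1_j,t^1_{j+1}]$ while traversing the segment from $\tilde p_j$ to $\tilde p_{j+1}$. Both lie in the convex set $K_j$, whose diameter is at most $r_{\rm up}$. □

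Set $N=|Z|+\max_{j}\|g_j\|$ and $M=\max_{0\le\ell\le k}|\nu_\ell|$. We call the noise *small* if

$$6N+10M<n.$$

Finally, let $r^*$ be the least $r_\ell$ with $f_\ell=2n$, or $R$ if there is none.

### 4.2 Bounding Circle Guarantee

**Lemma 4.** *If the noise is small, then $r_{\rm lo}/\sqrt2\le r\le r^*$ and Step 3 chooses an occupied cell. Consequently, $\rho\ge2r_{\rm up}$ and $\hat p_0$ is within $\rho/4$ of $K_1$.*

*Proof of Lemma 4.* The test for grid $\ell$ compares $f_\ell$ with $1.2n+(1.2Z+\nu_0-\nu_\ell)$. The term in parentheses has absolute value at most $1.2N+2M<0.2n$. So a tested grid passes if $f_\ell=2n$ and fails if $f_\ell\le n$. The first fact gives $r\le r^*$.

If the selected grid passed, one of its cells holds more than $n$ points. That cell holds both points of some user, so $\sqrt2\,r\ge r_{\rm lo}$. Otherwise $r=R\ge r_{\rm up}\ge r_{\rm lo}$, and $S$ meets at most four cells.

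In both cases, some cell holds at least $n/2$ points. Its count is released when $n>4h$, so the stopping variant also chooses an occupied cell.

Finally, $\rho=\lambda r\ge3r_{\rm up}/\sqrt2>2r_{\rm up}$. The center of an occupied cell is within $r/\sqrt2=\rho/(\sqrt2\lambda)<\rho/4$ of a point of $S\subseteq K_1$. □

### 4.3 Aggregation Error Guarantee

**Lemma 5.** *If the noise is small, then no projection in (3) moves its argument, and $\|\hat p_j-\tilde p_j\|\le1.2\rho N/n$ for all $j\in[m]$.*

*Proof of Lemma 5.* We maintain the invariant that $\hat p_{j-1}$ is within $\rho/4$ of $K_{j-1}\cup K_j$. Lemma 4 gives this for $j=1$.

By (4), both of these windows contain every $p^i_j$. Hence $\|p^i_j-\hat p_{j-1}\|\le\rho/4+r_{\rm up}\le3\rho/4$. The inner projections therefore do nothing, and the average $v_j=\tilde p_j-\hat p_{j-1}$ of their arguments has norm at most $3\rho/4$.

The outer projection is applied to

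$$\frac{nv_j+\rho g_j}{\hat n}=v_j+\frac{\rho g_j-Zv_j}{\hat n}.$$

Since $|Z|\le N<n/6$, the last term has norm at most $\rho N/\hat n\le1.2\rho N/n<\rho/4$. So the outer projection does nothing either, and

$$\hat p_j-\tilde p_j=\frac{\rho g_j-Zv_j}{\hat n}. \tag{5}$$

This proves the error bound. It also places $\hat p_j$ within $\rho/4$ of $\tilde p_j\in K_j$, which restores the invariant. □

**Theorem 6.** *Let $\beta\in(0,1/2)$ and*

$$\Lambda=\sqrt{m\log(m/\beta)}\cdot\sigma(\epsilon_a,\delta_a)+\log(1/\beta)/\epsilon_c.$$

*Suppose that Assumption 1 holds, that $\lambda\ge3r_{\rm up}/r_{\rm lo}$, and that $n\ge40\Lambda+1000\log(k/\beta)/\epsilon_b$. Then, with probability at least $3/4$,*

$$F(\tilde{\mathbf p},\hat{\mathbf p})\le r_{\rm up}\cdot\frac{240\lambda\Lambda}{n}\qquad\text{and}\qquad F(C,\hat{\mathbf p})\le r_{\rm up}\left(1+\frac{240\lambda\Lambda}{n}\right).$$

*The same holds for the stopping variant if, in addition, $n>4h$.*

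*Proof of Theorem 6.* By (1) and a union bound, the inequalities

$$|Z|\le\frac{6\log(1/\beta)}{\epsilon_c},\qquad \max_j\|g_j\|\le6\sigma\sqrt{m\log(m/\beta)},\qquad M\le\frac{96\log(k/\beta)}{\epsilon_b}$$

all hold except with probability at most

$$2\beta^6+m(\beta/m)^{18}+(k+1)(\beta/k)^6\le5\beta^6<1/8.$$

When they hold, $N\le6\Lambda$, and the noise is small by the hypothesis on $n$.

Next, we show that $r^*\le32r_{\rm up}$ except with probability at most $1/8$. This is immediate if $R\le32r_{\rm up}$. Otherwise, since $r_1\le r_{\rm up}$ and the side lengths double, some $r_\ell$ lies in $(16r_{\rm up},32r_{\rm up}]$. Enclose $S$ in a fixed axis-parallel square of side $r_{\rm up}$. Each coordinate of $s$ is uniform modulo $r_\ell$, because $R/r_\ell$ is an integer. A line of grid $\ell$ therefore meets the square with probability at most $2r_{\rm up}/r_\ell<1/8$. If none does, then $f_\ell=2n$ and $r^*\le r_\ell$.

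Both events hold with probability at least $3/4$. In that case, (2) and Lemmas 4 and 5 give

$$F(\tilde{\mathbf p},\hat{\mathbf p})\le\frac{1.2\lambda r^*N}{n}\le\frac{1.2\cdot32\cdot6\,\lambda r_{\rm up}\Lambda}{n}\le r_{\rm up}\cdot\frac{240\lambda\Lambda}{n}.$$

Observation 3 and the triangle inequality give the second bound. □

*Proof of Corollary 2.* Take $\beta=1/4$. The bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ gives

$$\sigma\le\frac{\sqrt{2\log(1/\delta_a)}}{\epsilon_a}+\frac1{\sqrt{2\epsilon_a}}=O\left(\frac{\sqrt{\log(1/\delta)}}{\epsilon}\right).$$

Also, $h=O(\log(1/\delta)/\epsilon)$. For large $\kappa$, all hypotheses of Theorem 6 therefore hold, and they imply $240\Lambda/n\le6$. □

### 4.4 Comparison with the Original Statement

Theorem 18 of [6] assumes its Assumption 12 with $\gamma\ge2^{-k}$, together with $\lambda\ge3(r_{\rm up}/r_{\rm lo})/\beta$ and

$$n\ge\kappa\left(\frac{\log(1/\beta)}{\epsilon_c}+\frac{\log(k/\beta)}{\epsilon_b}+\Big(\frac{r_{\rm up}}{r_{\rm lo}}\Big)^2\frac{\log(1/\delta_b)}{\epsilon_b}+\Lambda\right) \tag{6}$$

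for a large constant $\kappa$. With $\kappa=1000$, these conditions imply those of Theorem 6. Its conclusion is ours, with $O(\Lambda/n)$ written for $240\lambda\Lambda/n$. By Lemma 5, it does not matter whether $\tilde p_j$ is defined by averaging clipped or unclipped points. Two further details deserve comment.

**The dependence on $\lambda$.** The proof in [6] arrives at the bound $O(\lambda r\Lambda/n)$ with $r\le2r_{\rm up}/\beta$, so its hidden constant is of order $\lambda/\beta$. Ours is of order $\lambda$, and this factor cannot be removed.

To see this, note that $g_1$ is independent of $Zv_1/\rho$ and has density at most $1/(2\pi m\sigma^2)$. Hence $\|g_1-Zv_1/\rho\|\ge\sigma\sqrt m/2$ with probability at least $7/8$. When the noise is also small, we have $\hat n\le7n/6$ and $\rho\ge\lambda r_{\rm lo}/\sqrt2$. Thus (5) gives, with probability at least $3/4$,

$$F(\tilde{\mathbf p},\hat{\mathbf p})\ge\|\hat p_1-\tilde p_1\|\ge\frac{\lambda r_{\rm lo}\sigma\sqrt m}{4n}.$$

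**The stopping variant.** The algorithm as printed needs no condition on $h$. For the stopping variant, (6) with $\kappa=1000$ gives $4h\le8+0.016n$. So $n>4h$ holds whenever $n\ge9$, and (6) itself forces $n\ge9$ unless $\epsilon_b>86$. Some such proviso is necessary for this variant: with a single user, a private Step 3 releases a count with probability at most $\delta_b$.

## 5 Conclusions

The utility guarantee of [6] follows from the convexity statement (4), the gap between the counts $n$ and $2n$, and the identity (5). We have not optimized the constants. It would be interesting to find an equally simple analysis for the smaller inflation factor $\lambda=1.2$ used in the experiments of [6], which neither theorem covers.

## A Privacy of the Algorithm

For completeness, we verify the privacy guarantee of [6, Lemma 11]. The accounting follows that paper, except in Step 3. There we apply the usual group-privacy argument to the case of one item per user (cf. [2]).

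**Lemma 7.** *The stopping variant is $(\epsilon_a+\epsilon_b+\epsilon_c,\ \delta_a+\delta_b)$-DP.*

*Proof of Lemma 7.* Privacy parameters add under adaptive composition [5]. We may therefore consider each step with the shift and all earlier outputs fixed.

*Step 1.* Changing $n$ by one changes each probability by a factor of at most $e^{\epsilon_c}$.

*Step 2.* On queries of sensitivity one, AboveThreshold with threshold noise $\mathrm{Lap}(2/\epsilon)$ and query noise $\mathrm{Lap}(4/\epsilon)$ is $(\epsilon,0)$-DP [5, Theorem 3.23]. Apply this to the queries $f_\ell/2$ with $\epsilon=\epsilon_b/2$.

*Step 3.* We may add noise to the empty cells too, since they would never be released. Put $b=4/\epsilon_b$. Changing one count by one changes the density of the noisy histogram by a factor of at most $e^{1/b}$, unless that cell's noise falls in a unit interval at one end of $[-h,h]$. This exception has probability

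$$\delta_0=\frac{e^{1/b}-1}{2(e^{h/b}-1)}.$$

A user accounts for two such changes. The privacy parameters are therefore $2/b=\epsilon_b/2$ and

$$(1+e^{1/b})\delta_0=\frac{e^{2/b}-1}{2(e^{h/b}-1)}\le e^{(2-h)/b}=\delta_b.$$

*Step 4.* Answering $m$ adaptive queries of $\ell_2$-sensitivity at most $\rho$ with independent $\mathcal N(0,m\rho^2\sigma(\epsilon_a,\delta_a)^2I_2)$ noise is $(\epsilon_a,\delta_a)$-DP, by [1, Theorem 8] and [3, Corollaries 2.13 and 3.3]. Each clipped sum in (3) is such a query. □
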